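# Global Optimization of Smooth Functions with Polynomially Many Tests of Linear Lower Bounding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear lower bounding function (LLBF) lies below the objective on a region and agrees with it at a vertex. We study what can be achieved with a nearly exact routine that tests whether a proposed linear function is an LLBF. For every function with a Lipschitz gradient on a convex body in $R^n$, an $\epsilon$-global minimizer is found deterministically with $O(n^6L^6)$ tests and evaluations of the function and its gradient. Here $L$ is logarithmic in $n$, $1/\epsilon$, the Lipschitz constants and the inner and outer radii of the body. Each test is made on the feasible part of a polytope with $O(n)$ inequalities. Neither convexity of the objective nor nondegeneracy of its minimizers is assumed. The bound counts calls to the routine, not the work inside it. We also prove that no deterministic polynomial bound holds if smoothness is dropped, if only boxes are used, or if only constant functions are tested. In fixed dimension, polylogarithmically many exact tests on boxes suffice to minimize such a function over a box.

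**Key words:** global optimization, linear lower bounding functions, oracle complexity, primal separation.

## 1. Introduction

Covering methods locate a global minimum by discarding regions on which a lower bound is large enough. Bromberg and Chang [1] proposed linear lower bounds that are exact at an end point. Wang and Chang [14] improved their construction for factorable functions, combined them with a local phase, and proved finite convergence of a univariate algorithm. They also observed that the best left and right LLBF's are tangents of the convex envelope. Their work leaves open how much can be gained by making LLBF's better, and how very good ones should be used.

The answer is not clear even for the best possible LLBF's. An LLBF must pass through a point of the graph. It therefore gives no direct way to compare the objective with a level below the values already found, and one nearby descent can hide everything behind it. For merely Lipschitz functions this obstacle is fatal: the best LLBF's do no better in the worst case than a grid (Theorem 5.1).

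We prove that smoothness removes the obstacle in every dimension. If LLBF's over polytopes can be recognized up to a small error in slope, then any function with a Lipschitz gradient can be minimized globally over a convex body with a number of tests polynomial in $n$ and $\log(1/\epsilon)$ (Theorem 4.3). A test only asks whether a given vertex minimizes $f$ minus a linear function on a region. So the theorem reduces *finding* a global minimizer to *recognizing* one, for each individual $f$.

With function values and gradients alone, order $\epsilon^{-n/2}$ evaluations are necessary on this class [9]. Classical analyses of covering methods compare the method with the best cover of the same kind [5]. Cutting planes have been used in nonconvex problems to find stationary points [6]. The closest results we know are in combinatorial optimization. Separation and optimization are equivalent for convex sets [4]. For 0/1 polytopes, optimization is also equivalent to augmentation [13], to optimality testing [11], and to primal separation, where the inequality must be tight at a given vertex [2]. General integer programs can be solved by directed augmentation [12]. An LLBF is a continuous analogue of a primal cut, but those reductions use integrality, which is absent here.

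We borrow four tools. Lemma 2.2 is a constructive form of Ekeland's principle [3]. Inequality (3.6) has the form used by Radzik [10] for the discrete Newton method. We apply longest-edge bisection [7] to sets of slopes, and we use the simplex cutting plane method of Yamnitsky and Levin [15]. The versions needed are proved below.

Section 2 defines the tests and shows how to move the matching point. Section 3 proves the main lemma and treats intervals and boxes. Section 4 gives the multivariate algorithm. Section 5 contains the lower bounds, and Section 6 discusses the scope of the results.

## 2. Testing Linear Lower Bounding Functions

### 2.1. THE MODEL

Let $\|\cdot\|$ be the maximum norm, $\|\cdot\|_*$ its dual, and $|\cdot|$ the Euclidean norm. Let $X\subset R^n$ be a known compact convex set of diameter at most 1 that contains a cube of radius $r$. Let $f$ be differentiable near $X$, with

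$$\|\nabla f(y)\|_*\le 1,\qquad \|\nabla f(y)-\nabla f(z)\|_*\le\|y-z\|,\qquad y,z\in X. \tag{2.1}$$

Then $f$ is 1-Lipschitz on $X$, and

$$|f(z)-f(y)-\nabla f(y)\cdot(z-y)|\le\tfrac12\|z-y\|^2. \tag{2.2}$$

We seek $x\in X$ with $f(x)\le f^*+\epsilon$, where $f^*=\min_Xf$ and $0<\epsilon\le1/2$. Put $L=\log_2(n/(r\epsilon))$. If the diameter is $R$ and the two constants in (2.1) are $G$ and $M$, scaling replaces $r$ by $r/R$ and $\epsilon$ by $\epsilon/(GR+MR^2)$.

A *test with tolerance* $\tau\ge0$ receives a polytope $\Pi$, possibly of lower dimension, a vertex $x\in X$ of $\Pi$, and a function $l(z)=f(x)+m\cdot(z-x)$. It accepts or rejects, subject to two rules.

- It may accept only if $l$ is an LLBF, that is, $l\le f$ on $X\cap\Pi$.
- It must accept if $l(z)+\tau\|z-x\|\le f(z)$ on $X\cap\Pi$.

The test is *exact* if $\tau=0$. On an interval, a test can be answered by constructing one LLBF whose slope is within $\tau$ of the best slope.

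We count tests and evaluations of $f$ and $\nabla f$, and call all of these *queries*. Other computations are exact and are not counted. If $X$ is given by linear inequalities, they consist of linear algebra and linear or convex quadratic programs.

### 2.2. PIECEWISE LINEAR BOUNDS

Fix a set $Y$, the intersection of $X$ with a polytope. For a list $P$ of at most $3n+1$ vectors and a number $\delta\ge0$, put

$$h_P(d)=\max_{p\in P}p\cdot d,\qquad h(d)=h_P(d)+\delta\|d\|.$$

The function $h$ is convex and subadditive. Its *size* $\delta+\max_{p\in P}\|p\|_*$ is a Lipschitz constant for it. We call $h$, or the pair $(P,\delta)$, *valid at* $x\in Y$ if

$$f(z)\ge f(x)-h(z-x)\qquad\text{for all }z\in Y. \tag{2.3}$$

LEMMA 2.1. *Let $x\in Y$, $0<\xi\le1/2$ and $\tau\le\xi^2/(33n)$. There are $O(n^2)$ tests whose acceptance proves that $h$ is valid at $x$. If one is rejected, $O(n\log(1/\xi)+\log^2(1/\xi))$ further tests produce a point $y\in Y$ within distance $\xi$ of some $\hat z\in Y$ satisfying*

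$$f(\hat z)<f(x)-h(\hat z-x)+\xi\|\hat z-x\|.$$

*Each region tested is obtained from $Y$ by adding at most $5n$ linear inequalities.*

*Proof.* Write $d=z-x$. For $p\in P$, an index $j$ and a sign $s$, consider the part of $Y$ on which $h_P(d)=p\cdot d$ and $\|d\|=sd_j\le1$. These parts cover $Y$, and each has $x$ as an extreme point. On each of them, both $\|d\|$ and $l=f(x)-h(d)$ are linear. Test $l$ on every part.

Suppose that $l$ is rejected on $D$, and put $l_k=l+k\tau\|d\|$. Then $l_1$ exceeds $f$ somewhere on $D$. Whenever $l_k$ exceeds $f$ somewhere on $D$, halve the range of one of the ratios $d_i/(sd_j)$, $i\ne j$, and test $l_k$ on the first half. Keep that half after a rejection, and the other half after an acceptance. In either case $l_{k+1}$ exceeds $f$ somewhere on the half kept.

Continue until all ranges have length at most $\xi/4$, and call the result $D$ again. For some $k_0\le1+n\log_2(16/\xi)$, every $l_k$ with $k\ge k_0$ must be rejected on $D$.

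Let $J\in[8/\xi,16/\xi)$ be a power of two, and let $D(t)=D\cap\{\|d\|\le t\}$. For any $k\ge k_0$, bisection finds a multiple $t_k\in(0,1]$ of $1/J$ such that $l_k$ is rejected on $D(t_k)$ and $l_k\le f$ on $D(t_k-1/J)$. Now $t_{k_0}-t_{k_0+J}\le1$. Bisecting the range of $k$, and keeping the half with the smaller difference, we find $k$ with $t_k-t_{k+1}\le1/J$.

The rejection of $l_k$ shows that $f(\hat z)<l_{k+1}(\hat z)$ for some $\hat z\in D(t_k)$. This point is not in $D(t_{k+1}-1/J)$. It therefore lies in the known set $D\cap\{t_k-2/J\le\|d\|\le t_k\}$, whose diameter is at most $2/J+\xi/4\le\xi$. Take any $y$ in that set. Finally, $(k+1)\tau\le(33n/\xi)\tau\le\xi$. ∎

In the remaining lemmas, $\tau$ is assumed small enough for every call of Lemma 2.1. The resulting requirement is stated in the theorems.

### 2.3. MOVING THE MATCHING POINT

A point that is nearly optimal in value may still be a poor matching point. One local step repairs this.

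LEMMA 2.2. *Let $\psi:R^n\to R$ be a known convex function and $F=f+\psi$. Suppose that $y\in Y$ and $F(y)\le\min_YF+\xi^2$. One gradient evaluation gives $y'\in Y$ with $\|y'-y\|\le3\xi/2$, $F(y')\le F(y)$, and*

$$F(z)\ge F(y')-5\xi\|z-y'\|\qquad\text{for all }z\in Y. \tag{2.4}$$

*In particular, if $\psi$ is a translate of $h$, then $h+5\xi\|\cdot\|$ is valid at $y'$.*

*Proof.* Let $y'$ minimize $\nabla f(y)\cdot(z-y)+\psi(z)+\|z-y\|^2$ over $Y$, and put $\rho=\|y'-y\|$. Comparison with $z=y$, together with (2.2), gives $F(y')\le F(y)-\rho^2/2$. Hence $\rho\le\sqrt2\,\xi$, and (2.4) holds when $\|z-y'\|\ge\xi$.

Now let $\|z-y'\|<\xi$. Comparing $y'$ with $y'+t(z-y')$ and letting $t\downarrow0$, we get

$$\nabla f(y)\cdot(z-y')+\psi(z)-\psi(y')\ge-2\rho\|z-y'\|.$$

By (2.1) and (2.2),

$$f(z)-f(y')\ge\nabla f(y)\cdot(z-y')-(\rho+\xi/2)\|z-y'\|.$$

These give (2.4), because $3\rho+\xi/2\le5\xi$. The last assertion follows from subadditivity. ∎

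We can now raise a valid bound until it nearly touches the graph, and move to the point of contact.

LEMMA 2.3. *Let $h^t$, $0\le t\le1$, be functions as in Section 2.2, of size at most $H$, where $H\ge1$. Suppose that $|h^t(d)-h^{t'}(d)|\le2H|t-t'|\,\|d\|$ and that $h^0$ is valid at $x$. Let $0<\zeta\le1$. With $O(n^2\log^2(2H/\zeta))$ queries we either prove that $h^1$ is valid at $x$, or find $t$ and $x^+\in Y$ such that*

$$f(z)+h^t(z-x)\ge f(x^+)+h^t(x^+-x)-\zeta\|z-x^+\|\qquad\text{for all }z\in Y, \tag{2.5}$$

*and, for some $\hat z\in Y$ with $\|\hat z-x^+\|\le\zeta$,*

$$f(\hat z)<f(x)-h^t(\hat z-x)+\zeta\|\hat z-x\|. \tag{2.6}$$

*In the second case $h^t+\zeta\|\cdot\|$ is valid at $x^+$.*

*Proof.* Put $\xi=\zeta^2/(125H)$ and apply the first part of Lemma 2.1 to $h^1$. If a test is rejected, bisection gives $t<t'\le t+\xi$ such that $h^t$ is valid and a test of $h^{t'}$ is rejected. Let $y$ and $\hat z$ be the points of Lemma 2.1 for $h^{t'}$.

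The function $F=f+h^t(\cdot-x)$ is $2H$-Lipschitz and has minimum $f(x)$ on $Y$. We have $F(\hat z)<f(x)+3H\xi\|\hat z-x\|$. This gives (2.6), and also

$$F(y)\le f(x)+5H\xi=f(x)+(\zeta/5)^2.$$

Lemma 2.2 yields $x^+$ satisfying (2.5), with $\|x^+-\hat z\|\le0.3\zeta+\xi\le\zeta$. Validity at $x^+$ follows from (2.5) and subadditivity. ∎

## 3. A Univariate Global Optimization Algorithm

### 3.1. ALTERNATING TANGENTS

Picture a point on the graph of a univariate function. Draw the best LLBF to its right and move to the point of contact. From there draw the best LLBF to the left, move again, and so on. At each move, either the gap between the two slopes shrinks considerably or the move is much longer than the preceding one. The process therefore ends quickly. The same is true for any two vectors of a list $P$, in any dimension.

LEMMA 3.1. *Let $P=V\cup\{a,b\}$, where $V$ may be empty, and let $(P,\delta_0)$ be valid at $x$. Let $p\in[a,b]$ and $0<\omega\le1$, and let $H\ge1$ bound the size of $(P,\delta_0+\omega)$. With $O(n^2\log^3(2H/\omega))$ queries we find $x'\in Y$ and $q\in\{a,b\}$ such that*

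$$(V\cup\{p,q\},\ \delta_0+\omega)\text{ is valid at }x', \tag{3.1}$$

$$f(x')\le f(x)-v\cdot(x'-x)+\omega\qquad\text{for all }v\in V, \tag{3.2}$$

$$(q-p)\cdot(x'-x)\ge0. \tag{3.3}$$

*Proof.* Put $\theta=\omega/(32H)$, $\delta=\theta^2$, $\zeta=\theta^8$ and $g=a-b$. Write $a=p+\alpha_0g$ and $b=p-\beta_0g$, with $\alpha_0,\beta_0\ge0$ and $\alpha_0+\beta_0=1$. If $\alpha_0\le\theta$, return $(x,b)$. If $\beta_0\le\theta$, return $(x,a)$. Both answers are correct because $\theta\|g\|_*\le\omega$. Assume from now on that $\alpha_0,\beta_0>\theta$.

*1. The first direction.* Validity implies $\nabla f(x)\cdot d+h_P(d)+\delta_0\|d\|\ge0$ on $Y-x$. We claim that

$$\nabla f(x)\cdot d+h_{V\cup\{p,b\}}(d)+\delta_0\|d\|\ge0\qquad\text{for all }d\in Y-x, \tag{3.4}$$

or that the same holds with $a$ in place of $b$.

Otherwise the two inequalities fail at points $d$ and $d'$, necessarily with $g\cdot d>0>g\cdot d'$. The convex function $\nabla f(x)\cdot d+h_{V\cup\{p\}}(d)+\delta_0\|d\|$ is then negative on $[d,d']$. That segment contains a point orthogonal to $g$, where $h_{V\cup\{p\}}=h_P$. This is a contradiction.

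Using $\nabla f(x)$, and exchanging $a$ and $b$ if necessary, we may thus arrange that (3.4) holds.

*2. The procedure.* Let $x_0=x$, and write

$$P_k=V\cup\{p+\alpha_kg,\ p-\beta_kg\},\qquad h_k=h_{P_k}+(\delta_0+k\delta)\|\cdot\|.$$

Move $k$ starts from the pair $(P_{k-1},\delta_0+k\delta)$, which is valid at $x_{k-1}$. Apply Lemma 2.3 to the family that lowers $\alpha$ linearly to $\theta$ if $k$ is odd, and lowers $\beta$ linearly to $\theta$ if $k$ is even. If the end of the family is proved valid, stop and return $x'=x_{k-1}$, with $q=b$ for odd $k$ and $q=a$ for even $k$.

Otherwise the lemma defines $\alpha_k$, $\beta_k$, $x_k$ and $\hat z_k$, and we call the move completed. Since $\zeta\le\delta$, the next move again starts from a valid pair. During the first $1/\theta$ moves all sizes are at most $H$. We shall see that there are no further moves.

For a completed move put $d_k=x_k-x_{k-1}$ and

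$$w_k=\alpha_k+\beta_k,\qquad\rho_k=(-1)^{k-1}g\cdot d_k,\qquad\hat\rho_k=(-1)^{k-1}g\cdot(\hat z_k-x_{k-1}).$$

Then $2\theta\le w_k\le1$ and $|\rho_k-\hat\rho_k|\le2H\zeta\le\theta^7$.

*3. The first move is not too short.* Let $d=\hat z_1-x$. By (3.4) and (2.2),

$$f(\hat z_1)\ge f(x)-h_1(d)+\delta\|d\|-\tfrac12\|d\|^2.$$

With (2.6), this gives $\|d\|>2(\delta-\zeta)$. Validity of $h_0$ at $x$ and (2.6) now give

$$h_{P_0}(d)-h_{P_1}(d)>(\delta-\zeta)\|d\|>2(\delta-\zeta)^2\ge\theta^4.$$

The left side is at most $\max\{g\cdot d,0\}$. Hence $\hat\rho_1\ge\theta^4$ and $\rho_1\ge\theta^5$.

*4. Two consecutive moves.* Suppose that moves $k$ and $k+1$ are completed and that $\rho_k\ge\theta^5$. Take $k$ odd; the even case is symmetric. Put $d=\hat z_{k+1}-x_k$. Use (2.5) for move $k$ at $z=\hat z_{k+1}$, and (2.6) for move $k+1$. We obtain

$$h_k(d_k)+h_{k+1}(d)-2\zeta\|d\|<h_k(d_k+d).$$

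Since $\delta\ge2\zeta$, the triangle inequality removes the norm terms:

$$h_{P_k}(d_k)+h_{P_{k+1}}(d)<h_{P_k}(d_k+d). \tag{3.5}$$

No vector common to $P_k$ and $P_{k+1}$ can attain the maximum on the right. It is therefore attained by $p-\beta_kg$. Bound the two terms on the left from below by using $p+\alpha_kg$ and $p-\beta_{k+1}g$, respectively. The result is $w_k\rho_k<(w_k-w_{k+1})\hat\rho_{k+1}$. Thus $\hat\rho_{k+1}>0$ and

$$\frac{\rho_k}{\hat\rho_{k+1}}+\frac{w_{k+1}}{w_k}<1. \tag{3.6}$$

In particular $\hat\rho_{k+1}\ge(1+2\theta)\rho_k$. It follows that $\rho_{k+1}\ge\rho_k$ and $\rho_{k+1}\ge\frac34\hat\rho_{k+1}$. The product of the two fractions in (3.6) is less than $1/4$, so

$$w_{k+1}/\rho_{k+1}\le\tfrac13\,w_k/\rho_k.$$

*5. Conclusion.* We have $w_1/\rho_1\le\theta^{-5}$, and always $w_k/\rho_k\ge\theta/H\ge\theta^2$. Since $\theta\le1/32$, the number $N$ of completed moves satisfies

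$$N\le1+7\log_3(1/\theta)\le1/\theta-1.$$

This proves the query bound.

At termination one of the two moving vectors is within $2H\theta$ of $p$, and the other lies in $[p,q]$. Since $(N+1)\delta+2H\theta\le\omega$, (3.1) follows. By (2.6),

$$f(x_k)\le f(x_{k-1})-h_k(d_k)+3H\zeta.$$

Using $h_k(d_k)\ge v\cdot d_k$ and summing gives (3.2).

Finally, (3.3) is trivial if $N=0$. Otherwise $g\cdot(x'-x)=\rho_1-\rho_2+\cdots\pm\rho_N$, with $0<\rho_1\le\cdots\le\rho_N$. This sum is nonnegative for odd $N$, when $q=a$, and nonpositive for even $N$, when $q=b$. ∎

### 3.2. THE BASIC ALGORITHM

For $n=1$, Lemma 3.1 tells us which half of an interval can be discarded.

**Algorithm 1: Basic algorithm**

Initially $Y=X$.

*Step 1.* If $Y$ has length at most $\epsilon$, record a point of $Y$ and return the best point recorded.

*Step 2.* Apply Lemma 3.1 at the midpoint $c$ of $Y$, with $V=\emptyset$, $a=1$, $b=-1$, $p=0$, $\delta_0=0$ and $\omega=\epsilon$. Record $x'$.

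*Step 3.* Discard the left half of $Y$ if $q=1$, and the right half otherwise. Go to Step 1.

THEOREM 3.2. *Let $n=1$ and assume (2.1). There is an absolute constant $C$ such that, if $\tau\le\epsilon^C$, Algorithm 1 finds an $\epsilon$-global minimizer with $O(\log^4(1/\epsilon))$ queries.*

*Proof.* The pair in Step 2 is valid because $f$ is 1-Lipschitz. If $q=1$, then $x'\ge c$ by (3.3), and (3.1) gives $f(z)\ge f(x')-\epsilon$ for all $z\in Y$ with $z\le x'$. The case $q=-1$ is symmetric. Thus each discarded half, and also the final interval, has minimum at least the best recorded value minus $\epsilon$.

There are $O(\log(1/\epsilon))$ iterations, and Lemma 2.1 is always called with $\xi$ at least a fixed power of $\epsilon$. ∎

The same method can be nested to handle boxes.

THEOREM 3.3. *Fix $n$, let $X$ be a box, and assume (2.1). An $\epsilon$-global minimizer can be found with $O(\log^{n+2}(1/\epsilon))$ queries, using only exact tests on boxes, some of which may be degenerate. The implied constant depends on $n$.*

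*Proof.* In this proof let $\|\cdot\|$ be the 1-norm. Rescale so that (2.1) and the diameter bound hold in that norm. Lemmas 2.2, 2.3 and 3.1 depend on the choice of norm only through Lemma 2.1.

We use only lists of multiples of one coordinate vector. Then $h$ is linear on each orthant, and validity is decided by at most $2^n$ exact tests on boxes. If a box is rejected, shorten its sides one at a time by bisection, keeping the vertex $x$. Stop at a length $t_i$ for which the box is still rejected, and either $t_i\le\xi/n$ or the box with length $t_i-\xi/n$ is accepted. Every violating point of the final box is within $\xi$ of the vertex opposite to $x$. This replaces Lemma 2.1, and Lemma 3.1 now costs $O(\log^2(1/\omega))$ queries.

We show by induction that an $\omega$-minimizer on a $k$-dimensional box $Y$ costs $O(\log^{k+2}(1/\omega))$ queries. The case $k=0$ is trivial. For $k\ge1$, fix a nondegenerate coordinate $z_k$ and let $c$ be the midpoint of its range. Find an $(\omega/10)^2$-minimizer on the slice $z_k=c$. It minimizes $f(z)+|z_k-c|$ on $Y$ to the same accuracy. Lemma 2.2 gives a point within $0.15\,\omega$ of the slice at which $(\{e_k,-e_k\},\omega/2)$ is valid.

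Apply Lemma 3.1 there, with $p=0$ and accuracy $\omega/4$. If $q=e_k$, then $x'_k\ge c-0.15\,\omega$, and $f\ge f(x')-3\omega/4$ where $z_k\le x'_k$. Hence $f\ge f(x')-\omega$ where $z_k\le c$. The other case is symmetric. As in Algorithm 1, $O(\log(1/\omega))$ halvings reduce the range of $z_k$ to length $\omega/2$, and one more minimization on a slice finishes the problem. ∎

## 4. A Multivariate Algorithm

### 4.1. ALGORITHM DEVELOPMENT

Nesting is exponential in $n$. To avoid it, we use Lemma 3.1 to shrink a whole set of slopes to a single vector.

LEMMA 4.1. *Let $(V\cup W,\delta_0)$ be valid at $x$, where $V$ has $n+1$ vectors and $W$ has $2n$. Let $0<\omega\le1$, and let $H\ge1$ bound the size of $(V\cup W,\delta_0+2\omega)$. With $O(n^3\log^4(2nH/\omega))$ queries we find $x'\in Y$ and $p\in\operatorname{conv}W$ such that $(V\cup\{p\},\delta_0+2\omega)$ is valid at $x'$ and*

$$f(x')\le f(x)-h_V(x'-x)+\omega. \tag{4.1}$$

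*Proof.* Put $N=2n\lceil\log_{10/9}(2H\sqrt n/\omega)\rceil$. Apply Lemma 3.1 $N$ times with accuracy $\omega/N$. Each time, let $a,b$ be two members of $W$ farthest apart in the Euclidean norm, and let $p$ be their midpoint. One of $a,b$ is thereby replaced by $p$.

Let $D$ be the Euclidean diameter of $W$ at some moment. At any later application with $|a-b|>0.9D$, every $w$ in the current convex hull satisfies

$$|p-w|^2=\tfrac12|a-w|^2+\tfrac12|b-w|^2-\tfrac14|a-b|^2<(0.9D)^2.$$

The hull only shrinks, so this midpoint never belongs to a pair farther apart than $0.9D$. Hence $2n$ applications reduce the diameter to at most $0.9D$.

At the end $W$ has diameter at most $\omega$ in $\|\cdot\|_*$, and any of its members can serve as $p$. Summing (3.2) for each fixed $v\in V$ gives (4.1). ∎

If the vectors of $V$ are small, Lemma 4.1 shows that $f$ cannot fall much below $f(x')$ on a half-space through $x'$. We can then discard that half-space. This is useful if its boundary passes near the center of the remaining region.

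For a simplex $T$ with barycentric coordinates $\lambda_0,\dots,\lambda_n$ and centroid $c$, put

$$\gamma(d)=\max_i\nabla\lambda_i\cdot d,\qquad\sigma=\frac1{2n(n+1)}.$$

The function $\gamma$ is nonnegative and subadditive, and $\gamma\le1$ on $T-T$.

LEMMA 4.2. *If $p\ne0$ and $\gamma(d)\le\sigma$, then $\{z\in T:p\cdot(z-c-d)\ge0\}$ lies in an explicitly given simplex of volume at most $\exp(-1/(8(n+1)^2))\operatorname{vol}T$.*

*Proof.* Put $\phi(z)=p\cdot(z-c)$. Scale $p$ and number the vertices $v_i$ so that $\max_T\phi=\phi(v_0)=1$. Since $c-2nd\in T$, we have $p\cdot d\ge-1/(2n)$.

The numbers $b_i=1-\phi(v_i)$, $1\le i\le n$, are nonnegative and sum to $n+1$. Also $\phi=1-\sum_{i\ge1}b_i\lambda_i$. For any $t>0$, the given set therefore satisfies

$$\lambda_1,\dots,\lambda_n\ge0,\qquad\sum_{i=1}^n(1+tb_i)\lambda_i\le1+t+\frac t{2n}.$$

These inequalities define a simplex whose volume, relative to $T$, is

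$$\frac{(1+t+t/(2n))^n}{\prod_i(1+tb_i)}\le\frac{\exp(t(n+1/2))}{1+t(n+1)}\le\exp\Big(-\frac t2+\frac{t^2(n+1)^2}2\Big).$$

Take $t=1/(2(n+1)^2)$. ∎

We call replacing $T$ by this simplex a *cut with* $(p,d)$.

To place the half-space correctly, we first minimize $f$ on the line through $c$ and the current point. We then use only slopes orthogonal to that line. If Lemma 4.1 moves the point a short way, the resulting hyperplane passes near $c$. If it moves the point a long way, (4.1) gives a substantial decrease of $f$.

The following algorithm receives $x_0\in X$ and $\Delta\in(\epsilon,1]$ with $f(x_0)-f^*\le\Delta$. It uses the constants

$$r_0=\frac{r\epsilon}4,\qquad r_1=2\sigma r_0,\qquad K=\Big\lceil8n(n+1)^2\ln\frac3{r_0}\Big\rceil,\qquad\omega=\frac{\epsilon\sigma r_0}{16K}.$$

**Algorithm 2: One stage of the multivariate algorithm**

Initially $x=x_0$, and $T\supset X$ is a simplex of volume at most $3^n$. One exists because a cube of side 1 lies in a simplex of volume $n^n/n!$.

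*Step 1.* If $T$ contains no cube of radius $r_0$, return $x_0$. Otherwise let $c$ be its centroid.

*Step 2.* If some $y\notin X$ has $\|y-c\|\le r_1$, choose $p\ne0$ with $p\cdot(z-y)\ge0$ on $X$, cut with $(p,y-c)$, and go to Step 1.

*Step 3.* Put $Y=X\cap T$. Take a line through $c$ and $x$, with direction $u$ normalized so that $u_j=\|u\|=1$ for some $j$. By Algorithm 1, find an $\omega^2$-minimizer $y$ of $f$ on the intersection of this line with $Y$.

*Step 4.* Put

$$W=\{\pm(e_i-u_ie_j)/r_1:1\le i\le n\},\qquad V=\{(\Delta/8)\nabla\lambda_i:0\le i\le n\}.$$

Apply Lemma 2.2 to $y$, with $\psi=h_W(\cdot-y)$ and $\xi=\omega$, to obtain $y'$. Apply Lemma 4.1 at $y'$, with $\delta_0=5\omega$, to obtain $x'$ and $p$.

*Step 5.* If $f(x')\le f(x_0)-\Delta/4$, return $x'$. Otherwise, if $p=0$, return $x_0$.

*Step 6.* If $\gamma(x'-y)\le\sigma$, cut with $(p,x'-y)$. In either case set $x=x'$ and go to Step 1.

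### 4.2. CONVERGENCE

THEOREM 4.3. (*Polynomial convergence*). *Let $X\subset R^n$ be a compact convex set of diameter at most 1 containing a cube of radius $r$, and let $f$ satisfy (2.1). Let $0<\epsilon\le1/2$ and $L=\log_2(n/(r\epsilon))$. There is an absolute constant $C$ such that, with tests of tolerance $\tau\le2^{-CL}$, repeated use of Algorithm 2 finds an $\epsilon$-global minimizer with $O(n^6L^6)$ queries. Every polytope tested is given by at most $6n+1$ linear inequalities.*

*Proof.* Consider one stage, and put

$$S=\{z\in X:f(z)\le f(x_0)-\Delta/2\}.$$

We show that $S\cup\{x\}\subset T$ throughout, and that the stage returns a point whose error is at most $3\Delta/4$.

*1. The steps are well defined.* After Step 1, $T$ contains a cube of radius $r_0$. Each $\lambda_i$ lies in $[0,1]$ on this cube, so

$$\|\nabla\lambda_i\|_*\le\frac1{2r_0},\qquad\gamma(d)\le\frac{\|d\|}{2r_0}. \tag{4.2}$$

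Thus $\gamma(\pm d)\le\sigma$ whenever $\|d\|\le r_1$. The cut in Step 2 is therefore allowed, and it retains $X\cap T$. If Step 3 is reached, the cube of radius $r_1$ about $c$ lies in both $X$ and $T$.

For $z\in Y$, put $d=z-c$ and $\tilde d=d-d_ju$. All vectors of $W$ are orthogonal to $u$, so $h_W(z-y)=\|\tilde d\|/r_1$. If $\tilde d=0$, then $z$ is on the line. Otherwise the segment from $z$ to $c-r_1\tilde d/\|\tilde d\|\in Y$ meets the line after the fraction $\|\tilde d\|/(r_1+\|\tilde d\|)$ of its length. In both cases $z$ is within distance $h_W(z-y)$ of a point of $Y$ on the line. Hence

$$f(z)+h_W(z-y)\ge f(y)-\omega^2\qquad\text{for all }z\in Y.$$

Lemma 2.2 therefore applies. It shows that $(W,5\omega)$, and hence $(V\cup W,5\omega)$, is valid at $y'$. Since $h_W\ge0$, it also gives $f(y')\le f(y)\le f(x)+\omega^2$. Lemma 4.1 applies with $H=1+2/r_1$.

*2. No point of $S$ is lost.* Suppose that $f(x')>f(x_0)-\Delta/4$. The pair $(V\cup\{p\},7\omega)$ is valid at $x'$, and $7\omega\le\Delta/8$. If $z\in Y$ and $p\cdot(z-x')\le0$, then

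$$f(z)\ge f(x')-\Delta/8-7\omega>f(x_0)-\Delta/2.$$

So $S$ is empty if $p=0$. Otherwise $S\cup\{x'\}$ lies in the half-space $p\cdot(z-x')\ge0$. Since $p\cdot(y-c)=0$, this is exactly the half-space retained by a cut with $(p,x'-y)$.

*3. The stage ends quickly.* After $K$ cuts the volume of $T$ is at most $r_0^n$, and Step 1 stops. So there are at most $K$ cuts.

By (4.2), $\gamma(y'-y)\le\omega/r_0$. Combining this with (4.1), subadditivity and $r_0\le1/16$, we get

$$f(x')\le f(x)-\frac\Delta8\,\gamma(x'-y)+\frac\omega{r_0},\qquad\text{where }\frac\omega{r_0}=\frac{\epsilon\sigma}{16K}. \tag{4.3}$$

The iterations with a cut thus raise $f(x)$ by less than $\Delta/4$ in total. Every completed iteration without a cut lowers it by at least $\Delta\sigma/16$. By Step 5 there are at most $8/\sigma$ of the latter. The stage therefore has $O(n^3L)$ iterations.

*4. The output is correct.* If the stage returns $x'$, its error is at most $3\Delta/4$. If it returns $x_0$, then $S$ contains no cube of radius $r_0$. Suppose in that case that $f(x_0)-f^*>3\Delta/4$, and let $x^*$ be a global minimizer. By the Lipschitz bound,

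$$x^*+\tfrac\Delta4(X-x^*)\subset S.$$

The left side contains a cube of radius $r\Delta/4\ge r_0$, a contradiction.

*5. The total cost.* Any starting point has error at most 1, so $O(L)$ stages reduce the error to $\epsilon$. We have $\log(2nH/\omega)=O(L)$. By Theorem 3.2 and Lemma 4.1, an iteration uses $O(n^3L^4)$ queries. The total is $O(n^6L^6)$.

Every call of Lemma 2.1 has $\log(1/\xi)=O(L)$, which gives the condition on $\tau$. Each region tested is a segment, or is described by the $n+1$ inequalities of $T$ and at most $5n$ others. ∎

## 5. Lower Bounds

Theorem 4.3 uses smoothness, oblique regions and nonzero slopes. We show that none of these can be omitted. In this section algorithms are deterministic and tests are exact. The output point is counted as one more query.

THEOREM 5.1. (*Smoothness is needed*). *Finding an $\epsilon$-global minimizer of every 1-Lipschitz function on $[0,1]^n$, from function values and tests on arbitrary polytopes, requires at least $(2\epsilon)^{-n}$ queries.*

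*Proof.* Report the value 0 at every point queried. Accept a test at $x$ exactly when $m\cdot(z-x)\le-\|z-x\|$ on its region. Let $Z$ be the set of all evaluation points, matching points and the output, and put $f=-\operatorname{dist}(\cdot,Z)$.

For each $x\in Z$ we have $f(z)\ge-\|z-x\|$, with equality near $x$. The regions are convex, so all answers are correct for $f$. The output has value 0. It is $\epsilon$-optimal only if the cubes of radius $\epsilon$ about the points of $Z$ cover $[0,1]^n$. ∎

THEOREM 5.2. (*Boxes are not enough*). *There is a constant $c_0>0$ such that the following holds for large $n$. If tests are restricted to boxes, minimizing every function satisfying (2.1) on a cube of side 1, to accuracy $c_0n^{-2}$, requires at least $\exp(n/256)$ queries.*

*Proof.* Work on $[-2,2]^n$ with accuracy 1. For $u\in\{-1,1\}^n$ put

$$f_0(z)=|z|^2,\qquad b_u(z)=(n+2)\max\{0,1-4|z-u|^2\}^2,\qquad f_u=f_0-b_u.$$

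Both constants in (2.1) are $O(n^2)$ for these functions, so scaling gives the stated normalization. Note that $f_u(u)=-2$.

Run the algorithm on $f_0$. An LLBF of $f_0$ on a box $D$ with matching vertex $x$ lies below the tangent plane $|z|^2-|z-x|^2$ on $D$. Hence a query can distinguish $f_u$ from $f_0$ only if

$$b_u(z)>|z-x|^2\quad\text{for some }z\in D. \tag{5.1}$$

For an evaluation or the output, take $D=\{x\}$. Condition (5.1) implies $|z-u|<1/2$ and $|u-x|<\sqrt{n+2}+1/2$.

Suppose first that $|x_i|\le1/2$ for at least $n/2$ indices. For each of them, $u_i$ is the sign of $z_i-x_i$, which is fixed by $D$. So (5.1) holds for at most a fraction $2^{-n/2}$ of the vectors $u$.

Otherwise $|x|^2\ge n/8$. For large $n$, (5.1) then implies

$$2x\cdot u>|x|^2-\sqrt{n+2}-9/4\ge|x|^2/2.$$

For uniformly random $u$, Hoeffding's inequality states that $\Pr(x\cdot u\ge t)\le\exp(-t^2/(2|x|^2))$. The fraction is therefore at most $\exp(-n/256)$.

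With fewer than $\exp(n/256)$ queries, some $u$ satisfies (5.1) for none of them. On $f_u$ the algorithm then returns the same point, whose value is nonnegative. Its error is at least 2. ∎

THEOREM 5.3. (*Slopes are needed*). *If only tests with $m=0$ are allowed, minimizing every function satisfying (2.1) on $[0,1]$ to accuracy $\epsilon$ requires at least $\frac13\lfloor(60\epsilon)^{-1/2}\rfloor$ queries.*

*Proof.* Let $N=\lfloor(60\epsilon)^{-1/2}\rfloor\ge1$, and divide $[0,1]$ into $N$ equal cells. On cell $j$ put $f(z)=-a_j\sin^2(\pi Nz)$, with depth $0<a_j\le3\epsilon$. Every such function satisfies (2.1).

At a query at $x$, fix the depth of a cell containing $x$, if it is still free. Then fix the depth of the nearest free cell on each side, where there is one. Make every new depth larger than all earlier ones, but less than $\epsilon$.

If the interval tested lies in fixed cells, the answer is determined. Otherwise it contains the midpoint of a newly fixed cell, where the value is below $f(x)$, and the test is rejected. Each query fixes at most three cells. If a cell is still free at the end, giving it depth $3\epsilon$ makes the output wrong. ∎

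## 6. Discussion

For smooth functions, the requirement that a linear bound match the objective at a vertex costs only a polynomial factor. Tests for $f$ are also tests for $f-m\cdot z$. Hence Theorem 4.3, after scaling, computes to any accuracy the best linear lower bound with a prescribed slope, matched or not.

Conversely, a test with $\tau>0$ reduces to global minimization. Reject unless $(\nabla f(x)-m)\cdot(z-x)\ge\tau\|z-x\|$ on the region. If this inequality holds, (2.2) gives $l\le f$ within distance $2\tau$ of $x$. Now minimize $f-l$ to accuracy $\tau^2$ on the $2n$ convex parts where $\pm(z_j-x_j)\ge2\tau$, and accept if no value below $2\tau^2$ is found. In this sense, recognizing LLBF's over polytopes and global optimization are equivalent tasks.

These results concern the number of queries. A single test contains copositivity testing and is intractable in general [8]. The inexpensive rules of [14] need not meet our tolerance on large regions. We have not tried to optimize the exponents in Theorem 4.3.

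Two questions remain. One is whether simplices alone suffice for a polynomial bound. The other is how many queries are needed when the slopes of the available LLBF's are only within a constant factor of the best.
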